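\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}[1]{{\boldsymbol{#1}}}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\oO}{\overline\Omega}
\newcommand{\heat}{(\partial_t-d\Delta)}
\newcommand{\eps}{\varepsilon}

\title{Global Stability and Its Limits in a Reaction-Diffusion Epidemic Model with Noncompliance and Equal Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask where a fixed policy leads in the reaction-diffusion SIR model of Bongarti, Parkinson and Wang, in which noncompliance spreads as a social contagion. We assume that the controls are constant, that compliance reduces transmission without stopping it, and that all six compartments share one diffusion coefficient. For a uniform birth rate we determine the global dynamics for all values of the other parameters. Every solution that starts with some infection and some noncompliance converges, to the disease-free state if $\cR_0\le1$ and to one explicit endemic state if $\cR_0>1$. The proof uses a Lyapunov function containing the Kullback--Leibler divergence between the two susceptible classes. We then show that this conclusion can fail completely for a nonuniform birth rate. On any bounded Lipschitz domain of dimension at least two, if both behaviors persist and infections are sufficiently short, with transmission scaled to the epidemic threshold, birth rates arbitrarily close to a constant produce any smooth flow on a closed manifold, up to a small error and a change of time scale, on a locally attracting manifold of endemic states. Finally, with three behavioral classes the endemic equilibrium can be unstable even without space.
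\end{abstract}

\section{Introduction}

Non-pharmaceutical interventions (NPIs) such as masking and distancing act only through the people who follow them, and during the COVID-19 pandemic many people did not. Refusal is also a social behavior, which individuals can pick up from one another. This suggests an epidemic model with two contagions, one biological and one behavioral. A Susceptible-Infectious-Recovered (SIR) type model of this kind was proposed in \cite{SIAR}, given spatial structure by Parkinson and Wang \cite{PW}, and equipped with three policy controls by Bongarti, Parkinson and Wang \cite{BPW}.

To compare policies over a long horizon, one must know where each of them leads. The discussion in \cite[\S4]{BPW} expects the uncontrolled disease either to disappear or to come to rest at an endemic equilibrium. The available theorems concern the first alternative: they describe the stability of disease-free states \cite{PW,PW2,NPW}. The endemic regime has remained open, even without diffusion. In \cite[\S2]{NPW}, the identification of the endemic equilibria is itself left unresolved.

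The standard tool for such questions is a weighted sum of Volterra functions $s-1-\log s$, one for each compartment \cite{KW}. Guo, Li and Shuai \cite{GLS} used it to treat multi-group SIR models in which nobody changes group. When individuals move between groups, the method requires balance conditions on the movement rates, as in \cite{LS}. The obstacle is that the weights needed to cancel the infection terms differ between groups, so a change of behavior can raise the sum. In the present model, changes of behavior are the central feature.

A second feature of \cite{BPW} is that the birth rate depends on position, while the biological rates do not. For a heterogeneous mass-action model with births and deaths, Li, Peng and Wang \cite[Remark 2.1]{LPW} conjectured that the endemic equilibrium is unique and globally attracting. Recently Li, Song, Zhang and Zhou \cite{LSZZ} found periodic solutions of a different model, the SIS model with standard incidence, by designing its transmission and recovery rates. Outside epidemiology, prescribed dynamics have been embedded in competitive systems \cite{Smale}, Lotka--Volterra systems \cite{KV} and parabolic equations \cite{Polacik}. Closest to our construction is the work of Vakulenko \cite{Vak}, who does this for reaction-diffusion systems by choosing external sources and diffusion coefficients. In our setting the diffusion coefficient is given, and the infected equations have no external source.

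In this manuscript we take constant controls, partially effective NPIs, and a common diffusion coefficient, the last as in the simulations of \cite{BPW}. In section \ref{sec:global} we prove that, for a uniform birth rate, the epidemic always settles, and that its limit is the same for all initial data containing infection and noncompliance. No condition is placed on the speed or the direction of behavioral change. In section \ref{sec:arbitrary} we prove that, in dimension at least two and with both behaviors present, a nearly uniform birth rate can generate essentially arbitrary attracting dynamics when infections are short and transmission is near threshold. In section \ref{sec:discussion} we discuss consequences for policy and show that global stability does not extend to three behavioral classes. Section \ref{sec:conclusion} lists what remains open.

\subsection{The Model}

Let $S,I,R$ be the compliant susceptible, infectious and recovered densities, and let $S^*,I^*,R^*$ be their noncompliant counterparts. We group them into column vectors $\B S=(S,S^*)$, $\B I=(I,I^*)$, $\B R=(R,R^*)$, and write $\B N=(N,N^*)=\B S+\B I+\B R$. The transmission, recovery and death rates are constants $\beta,\gamma,\delta>0$, and we put $\Gamma=\gamma+\delta$. The birth rate is $b(x)$, and a fraction $\xi\in[0,1]$ of newborns comply.

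The controls of \cite{BPW} are a reduction $\alpha$ in the contacts of compliant individuals, a reduction $\mu$ of the rate $\overline\mu$ at which noncompliance is transmitted, and a rate $\nu$ of return to compliance. We take them constant, with
\[
a:=1-\alpha\in(0,1),\qquad \kappa:=\overline\mu-\mu\ge0,\qquad \nu\ge0 .
\]
Set $\B a=(a,1)$, $A=\operatorname{diag}(a,1)$, $\B\xi=(\xi,1-\xi)$, $\B 1=(1,1)$ and $I_M=\B a\cdot\B I$. The model is
\begin{equation}\label{sys}
\begin{aligned}
\heat\B S&=b\,\B\xi-\beta I_MA\B S+(Q-\delta)\B S,\\
\heat\B I&=\beta I_MA\B S+(Q-\Gamma)\B I,\\
\heat\B R&=\gamma\B I+(Q-\delta)\B R,
\end{aligned}
\qquad\quad
Q=\begin{pmatrix}-\kappa N^*&\nu\\ \kappa N^*&-\nu\end{pmatrix},
\end{equation}
with $d>0$ and zero-flux conditions on a bounded, connected Lipschitz domain $\Omega\subset\R^n$. Initial data are nonnegative and bounded. Adding the equations gives a closed system for behavior:
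\begin{equation}\label{beh}
\heat\B N=b\,\B\xi+(Q-\delta)\B N,\qquad\text{and hence}\qquad \heat(N+N^*)=b-\delta(N+N^*).
\end{equation}

Let $L=-d\Delta$ with zero-flux conditions. Then $e^{-tL}$ is a compact analytic semigroup on $C(\oO)$, with a kernel that is continuous and strictly positive on $\oO\times\oO$ for $t>0$ \cite{Nittka,AEG}. Solutions $y=(\B S,\B I,\B R)$ stay nonnegative, so by \eqref{beh} they are global and bounded. For $t\ge1$ they are therefore precompact in $C(\oO)^6$.

\section{Global stability with a uniform birth rate}\label{sec:global}

Throughout this section $b>0$ is constant. We first identify the possible limits. Let $\bar N^*$ be the largest nonnegative zero of
\[
p(v)=(1-\xi)b+\kappa(b/\delta-v)v-(\nu+\delta)v .
\]
Put $\bar N=b/\delta-\bar N^*\ge0$, $\bar{\B N}=(\bar N,\bar N^*)$ and $q=\kappa\bar N^*$. Let $\bar Q$ be the value of $Q$ at $N^*=\bar N^*$, so that $(\delta-\bar Q)\bar{\B N}=b\B\xi$.

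\begin{lem}\label{lem:beh}
If $N^*(\cdot,0)\not\equiv0$, then $\B N\to\bar{\B N}$ uniformly as $t\to\infty$.
\end{lem}

\begin{proof}
By \eqref{beh}, $N+N^*\to b/\delta$ uniformly. Hence, for any $\eps>0$ and all large $t$, $\heat N^*$ lies between $p(N^*)-\eps N^*$ and $p(N^*)+\eps N^*$. Moreover $\min_{\oO}N^*>0$ for $t>0$. For small $\eps$, the functions $p(v)\pm\eps v$ are concave, nonnegative at $0$ and negative for large $v$. Their largest nonnegative zeros attract all positive solutions of $v'=p(v)\pm\eps v$, and tend to $\bar N^*$ as $\eps\to0$. The comparison principle finishes the proof.
\end{proof}

Set $\chi=(q+a\nu)/\Gamma$ and $\B w=\B a+\chi\B 1$. Direct computation gives
\begin{equation}\label{left}
\B 1^\top\bar Q=0,\qquad \B a^\top\bar Q=\Gamma\chi\B 1^\top-(q+\nu)\B a^\top,\qquad \B w^\top(\Gamma-\bar Q)=(\Gamma+q+\nu)\B a^\top .
\end{equation}
The reproduction number of a susceptible population $\B S$ is
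\[
\cR(\B S)=\beta\,\B a\cdot(\Gamma-\bar Q)^{-1}A\B S=\beta\,\frac{a(a+\chi)S+(1+\chi)S^*}{\Gamma+q+\nu},\qquad\text{and}\qquad \cR_0:=\cR(\bar{\B N}).
\]

\begin{lem}\label{lem:EE}
If $\cR_0>1$, there is exactly one $\phi>0$ for which $\hat{\B S}=(\delta+\phi A-\bar Q)^{-1}b\B\xi$ satisfies $\cR(\hat{\B S})=1$. With
\[
\hat{\B I}=\phi(\Gamma-\bar Q)^{-1}A\hat{\B S},\qquad \hat{\B R}=\gamma(\delta-\bar Q)^{-1}\hat{\B I},
\]
the point $\hat y=(\hat{\B S},\hat{\B I},\hat{\B R})$ is a nonnegative equilibrium of \eqref{sys}, and $\beta\hat I_M=\phi$.
\end{lem}

\begin{proof}
The matrix $(\delta+\phi A-\bar Q)^{-1}$ is nonnegative, and its pattern of zeros does not depend on $\phi\ge0$. So $\hat{\B S}$ has the same positive entries as $\bar{\B N}$, and
\[
\frac{d\hat{\B S}}{d\phi}=-(\delta+\phi A-\bar Q)^{-1}A\hat{\B S}
\]
is nonpositive and nonzero. Also $\phi\,\B a\cdot\hat{\B S}\le b$. Thus $\cR(\hat{\B S})$ decreases strictly from $\cR_0$ to $0$ as $\phi$ runs from $0$ to $\infty$. At the root, $\beta\hat I_M=\phi\cR(\hat{\B S})=\phi$. Finally $(\delta-\bar Q)(\hat{\B S}+\hat{\B I}+\hat{\B R})=b\B\xi$, so $\hat{\B N}=\bar{\B N}$ and $Q=\bar Q$ at $\hat y$.
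\end{proof}

The equation for $\phi$ is quadratic, so $\hat y$ is explicit. Our main result is the following.

\begin{theorem}[\bf Global dynamics]\label{thm:global}
Let $b>0$ be constant, and let $y$ solve \eqref{sys} with $N^*(\cdot,0)\not\equiv0$ and $\B I(\cdot,0)\not\equiv0$. Then, uniformly in $\oO$ as $t\to\infty$,
\[
y\to(\bar{\B N},0,0)\quad\text{if }\cR_0\le1,\qquad\qquad y\to\hat y\quad\text{if }\cR_0>1 .
\]
\end{theorem}

Spatially constant data give the same statement for the ordinary differential equation model. The rest of this section contains the proof.

\subsection{A Lyapunov function}

By \eqref{beh}, the set $\cK=\{y\in C(\oO)^6: y\ge0,\ \B N\equiv\bar{\B N}\}$ is forward invariant, and $Q=\bar Q$ on it. In this subsection we work on $\cK$, and assume that $\cR_0>1$ and $\bar N,\bar N^*>0$. A dot denotes differentiation along the reaction terms of \eqref{sys}.

In the variables $s_1=S/\hat S$, $s_2=S^*/\hat S^*$ and $f=I_M/\hat I_M$, the susceptible equations read
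\begin{equation}\label{seq}
\begin{aligned}
\dot s_1&=-a\phi(f-1)s_1+\ell_1(1-s_1)+m_1(s_2-s_1),\\
\dot s_2&=-\phi(f-1)s_2+\ell_2(1-s_2)+m_2(s_1-s_2).
\end{aligned}
\end{equation}
Here $\ell_1=\xi b/\hat S$, $\ell_2=(1-\xi)b/\hat S^*$, $m_1=\nu\hat S^*/\hat S$ and $m_2=q\hat S/\hat S^*$, and we used the equilibrium relations
\begin{equation}\label{bal}
\ell_1+m_1=a\phi+q+\delta,\qquad \ell_2+m_2=\phi+\nu+\delta .
\end{equation}
Define
\[
g(s)=s-1-\log s,\qquad H(s_1,s_2)=s_1\,g(s_2/s_1)=s_1\log(s_1/s_2)-s_1+s_2 .
\]
Both functions are nonnegative and convex, and $H$ is the Kullback--Leibler divergence. We repeatedly use the tangent inequality
\begin{equation}\label{tan}
g'(s)(\tilde s-s)\le g(\tilde s)-g(s).
\end{equation}

The next lemma is the key step. It produces an infection term that involves the noncompliant class alone, at no cost from births or changes of behavior. This lets us weight the two classes differently.

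\begin{lem}\label{lem:key}
Put $\lambda=a\ell_1+(1-a)m_1>0$ and
\[
k=\frac{m_2}{\max\{a\ell_2,\ \lambda-a\ell_2\}},\qquad c=1+ka(1-a),\qquad U=g(s_2)+k(1-a)g(s_1)+kaH(s_1,s_2).
\]
Then, for all $s_1,s_2>0$ and $f\ge0$,
\[
\dot U\le-c\,\phi\,(f-1)(s_2-1).
\]
\end{lem}

\begin{proof}
Write $z=s_1/s_2$ and $D=g(s_2)-g(s_1)=s_2-s_1+\log z$. We have
\[
\partial_1U=k(1-a)g'(s_1)+ka\log z,\qquad \partial_2U=g'(s_2)+ka(1-z).
\]
Since $s_1\log z=H+s_1-s_2$, it follows that $as_1\partial_1U+s_2\partial_2U=c(s_2-1)+ka^2H$. By $f\ge0$ and \eqref{bal},
\[
-\phi(f-1)ka^2H\le ka(\ell_1+m_1)H .
\]
Hence $\dot U+c\phi(f-1)(s_2-1)\le E_1+E_2$, where
\begin{align*}
E_1&=\partial_1U\,[\ell_1(1-s_1)+m_1(s_2-s_1)]+ka(\ell_1+m_1)H,\\
E_2&=\partial_2U\,[\ell_2(1-s_2)+m_2(s_1-s_2)].
\end{align*}
The four relations
\begin{align*}
g'(s_1)(1-s_1)&\le0, & (1-s_1)\log z+H&=D,\\
g'(s_1)(s_2-s_1)&\le D, & (s_2-s_1)\log z+H&=-s_2\,g(z)\le0
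\end{align*}
give $E_1\le k\lambda D$.

Next put $u=s_2-1$ and $v=s_1-s_2$. By \eqref{tan}, $uv/s_2=g'(s_2)(s_1-s_2)\le-D$. Therefore
\begin{equation}\label{E2}
E_2=-\frac{(u-kav)(\ell_2u-m_2v)}{s_2}\le(m_2+ka\ell_2)\frac{uv}{s_2}\le-(m_2+ka\ell_2)D .
\end{equation}
If $\lambda\ge2a\ell_2$, then $k\lambda=m_2+ka\ell_2$, and so $E_1+E_2\le0$.

If $\lambda<2a\ell_2$, then $m_2=ka\ell_2$ and $k\lambda\le m_2+ka\ell_2$. For $D\ge0$, \eqref{E2} again gives $E_1+E_2\le0$. For $D<0$ we have $E_1\le0$, while $E_2=-\ell_2(u-kav)^2/s_2\le0$.
\end{proof}

For the infected classes we use the coordinates $I_M$ and $I_T=I+I^*$. Let $j=I_T/\hat I_T$ and
\[
U_S=\hat S\,g(s_1)+\hat S^*g(s_2),\qquad U_I=\hat I_M\,g(f)+\chi\hat I_T\,g(j).
\]

\begin{proposition}\label{prop:lyap}
The function
\[
V=U_I+(a+\chi)U_S+\frac{(1-a)\hat S^*}{c}\,U
\]
is nonnegative and convex in $(\B S,\B I)$, vanishes at $\hat y$, and satisfies $\dot V\le-a\delta\,U_S$.
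\end{proposition}

\begin{proof}
Only the inequality needs proof. Let $J_1=a\phi\hat S$, $J_2=\phi\hat S^*$ and $J=J_1+J_2=\Gamma\hat I_T$. Put $\sigma=(J_1s_1+J_2s_2)/J$. Applying \eqref{tan} to the birth and switching terms of \eqref{seq}, then \eqref{bal}, and then Jensen's inequality, we find
\begin{equation}\label{US}
\begin{aligned}
\dot U_S&\le-J(f-1)(\sigma-1)-J_1g(s_1)-J_2g(s_2)-\delta U_S\\
&\le-J\big[(f-1)(\sigma-1)+g(\sigma)\big]-\delta U_S .
\end{aligned}
\end{equation}
By \eqref{left} and the equilibrium equations,
\[
\hat I_M\dot f=f\big[aJ_1(s_1-1)+J_2(s_2-1)\big]+\chi J(j-f),\qquad \hat I_T\,\dot j=J(\sigma f-j).
\]
The square bracket equals $aJ(\sigma-1)+(1-a)J_2(s_2-1)$. By \eqref{tan},
\[
g'(f)(j-f)+g'(j)(\sigma f-j)\le g(\sigma f)-g(f)=(f-1)(\sigma-1)+g(\sigma).
\]
Consequently
\[
\dot U_I\le(a+\chi)J(f-1)(\sigma-1)+\chi Jg(\sigma)+(1-a)J_2(f-1)(s_2-1).
\]
Adding $(a+\chi)$ times \eqref{US} removes the first two terms, and lemma \ref{lem:key} removes the third. What remains is $\dot V\le-aJg(\sigma)-(a+\chi)\delta U_S$.
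\end{proof}

\subsection{Convergence of all solutions}

\begin{lem}\label{lem:K}
If $\cR_0>1$, then $\hat y$ is Lyapunov stable in $\cK$ and attracts every solution in $\cK$ with $\B I(\cdot,0)\not\equiv0$.
\end{lem}

\begin{proof}
Suppose first that $\bar N,\bar N^*>0$. For $t>0$, $I_T$ and $I_M$ are positive on $\oO$. So are $S$ and $S^*$, because $\B S\ge\int_0^te^{s(\bar Q-c_1)}b\B\xi\,ds$ for a large constant $c_1$. All components have the same diffusion coefficient and $V$ is convex, so
\begin{equation}\label{diss}
\frac d{dt}\int_\Omega V\,dx=\int_\Omega\dot V\,dx-d\sum_{i=1}^n\int_\Omega V''[\partial_iy,\partial_iy]\,dx\le-c_2\|\B S-\hat{\B S}\|_{L^2}^2
\end{equation}
with $c_2>0$. Here we used that $\cK$ is bounded and that $g(s)/(s-1)^2$ has a positive lower bound on bounded sets.

If one entry of $\bar{\B N}$ vanishes, the corresponding class is absent on $\cK$, and \eqref{sys} is the classical SIR system for the other class, say $(S,I,R)$. Then $V=\hat Sg(S/\hat S)+\hat Ig(I/\hat I)$ satisfies $\dot V=-b(S-\hat S)^2/(S\hat S)$, and \eqref{diss} holds again.

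By \eqref{diss}, $\|\B S-\hat{\B S}\|_{L^2}^2$ is integrable on $[1,\infty)$. Hence $\B S\equiv\hat{\B S}$ along every orbit in the $\omega$-limit set. The equation for $\B S$ then forces $I_M\equiv\hat I_M$. Given $\B S$ and $I_M$, the equations for $\B I$ and $\B R$ are linear and exponentially stable, so their only bounded entire solution is $(\hat{\B I},\hat{\B R})$. This proves attraction.

If $y(0)$ is uniformly close to $\hat y$, then $\int_\Omega V\,dx$ stays small. So $\B S-\hat{\B S}$ and $I_M-\hat I_M$ stay small in $L^2$, and by the same linear equations so does $y-\hat y$. For $t\ge1$ all solutions in $\cK$ lie in one compact subset of $C(\oO)^6$, on which the $L^2$ and uniform topologies agree. Continuous dependence covers $t\le1$. This proves stability.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:global}]
By lemma \ref{lem:beh}, the $\omega$-limit set $\omega$ of $y$ is a compact invariant subset of $\cK$. Let $W=\B w\cdot\B I$. Since $a>0$, the quantities $W$, $I_M$, $|\B I|$ and $\cR(\B I)$ are comparable. By \eqref{left},
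\begin{equation}\label{W}
\heat W=(\Gamma+q+\nu)\big(\cR(\B S)-1\big)I_M+\B w\cdot(Q-\bar Q)\B I .
\end{equation}
If $\B I$ vanishes on all of $\omega$, then so does $\B R$, and $\omega=\{(\bar{\B N},0,0)\}$.

Let $\cR_0\le1$. On $\cK$ we have $\B S\le\bar{\B N}-\B I$, so $\cR(\B S)-1\le-\cR(\B I)$. Then \eqref{W} gives $\heat W\le-c_3W^2$ with $c_3>0$, and hence $W\le1/(c_3t)$ for every solution in $\cK$. By invariance, $W=0$ on $\omega$.

Let $\cR_0>1$. If $y$ converged to $(\bar{\B N},0,0)$, then \eqref{W} would give $\heat W\ge c_4W$ for large $t$, with $c_4>0$. The positive quantity $\int_\Omega W\,dx$ would then be unbounded. So $\omega$ contains a point with $\B I\not\equiv0$, and by lemma \ref{lem:K} it contains $\hat y$. Now the $\omega$-limit set of a precompact orbit is internally chain transitive, and such a set is contained in any attractor whose basin it meets \cite{HSZ}. By lemma \ref{lem:K}, $\{\hat y\}$ is an attractor for the semiflow on $\omega$. Hence $\omega=\{\hat y\}$.
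\end{proof}

\section{Arbitrary dynamics with a nonuniform birth rate}\label{sec:arbitrary}

We now let $b$ depend on $x$ and keep everything else constant. Fix $\Omega\subset\R^n$ with $n\ge2$, the parameters $d,\delta,\xi,a,\kappa,\nu$, and a constant $b_0>0$. Let $\bar{\B N}$, $q$ and $\bar Q$ correspond to $b_0$. We assume that both behaviors persist, and we scale transmission with recovery:
\begin{equation}\label{scaling}
\bar N,\bar N^*>0,\qquad \beta=\beta_0\gamma,\qquad \beta_0=(a^2\bar N+\bar N^*)^{-1}.
\end{equation}
For the birth rate $b_0$, this gives $\cR_0=1+O(1/\gamma)$.

\begin{theorem}[\bf Arbitrary endemic dynamics]\label{thm:arbitrary}
Assume $n\ge2$ and \eqref{scaling}. Let $Z$ be a smooth vector field on a closed manifold $\Sigma$, and let $\eta>0$. For every sufficiently large $\gamma$ there are a positive $b\in C(\oO)$ with $\|b-b_0\|_\infty<\eta$, a $C^1$ embedding $E:\Sigma\to C(\oO)^6$, a vector field $Z'$ with $\|Z'-Z\|_{C^1}<\eta$, and $\eps>0$, such that:
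\begin{itemize}
\item[(i)] all six components of every state in $E(\Sigma)$ are strictly positive;
\item[(ii)] $t\mapsto E(\theta(\eps t))$ solves \eqref{sys} whenever $\theta'=Z'(\theta)$;
\item[(iii)] $E(\Sigma)$ attracts a neighborhood of itself in $C(\oO)^6$ at an exponential rate.
\end{itemize}
\end{theorem}

Hyperbolic attractors survive $C^1$-small perturbations. So \eqref{sys} can have arbitrarily many stable endemic equilibria, stable periodic orbits, or a chaotic attractor.

We follow the general realization scheme of \cite{Polacik,Vak}, with the following mechanism. The birth rate confines the infection to weakly connected reservoirs with profiles $\psi_j$. A reservoir depletes susceptibles in proportion to $\psi_j$, but its growth rate samples them with weight $\psi_j^2$. These two measures can be concentrated in different places, which lets us prescribe how each reservoir competes with each other one.

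\subsection{A finite-dimensional network}

The amplitudes $\rho=(\rho_0,\dots,\rho_m)$ of the reservoirs will obey a system of the form
\begin{equation}\label{net}
\rho_j'=(C\rho)_j+\rho_j\big(r_j-(G\rho)_j\big),\qquad j=0,\dots,m .
\end{equation}
We call \eqref{net} a \emph{star network} if $G$ has nonnegative entries, $(C\rho)_0=0$, and $(C\rho)_j=c_j(\rho_0-\rho_j)$ with $c_j\ge0$ for $j\ge1$.

Fix $\Sigma$, $Z$ and $\eta$. We say that a $C^1$ vector field $F$ \emph{carries} $Z$ if it has a compact, normally hyperbolic, attracting $C^1$ invariant manifold $\mathcal M$ in the open positive orthant, and there is a smooth map $\varpi$ from a neighborhood of $\mathcal M$ to $\Sigma$ such that $\varpi|_{\mathcal M}$ is a diffeomorphism and
\[
\big\|(D\varpi\,F)\circ(\varpi|_{\mathcal M})^{-1}-Z\big\|_{C^1}<\eta .
\]
Under a $C^1$-small change of $F$, such a manifold persists and moves little in $C^1$ \cite{Fen1}. Hence carrying $Z$ is a $C^1$-open property.

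\begin{lem}\label{lem:net}
Some star network carries $Z$.
\end{lem}

\begin{proof}
Embed $\Sigma$ in a cube $(1,2)^P$, and let $\varpi$ be the nearest-point projection onto $\Sigma$. Take a smooth field $Y$ on $\R^P$ that equals $Z(\varpi v)-c(v-\varpi v)$ near $\Sigma$, with $c$ so large that $\Sigma$ is normally hyperbolic and attracting.

The functions $v\mapsto(1+\zeta\cdot v)^{-1}$ with $\zeta\in[0,\infty)^P$ span a dense subspace of $C^1([1,2]^P)$. Indeed, their closed span contains their one-sided $\zeta$-derivatives at $\zeta=0$, and hence all monomials. So we can choose $\zeta_1,\dots,\zeta_J$ and real numbers $W_{il}$ such that
\[
\tilde Y_i(v)=v_i\sum_{l=1}^J\frac{W_{il}}{1+\zeta_l\cdot v}
\]
is as close to $Y_i$ in $C^1([1,2]^P)$ as we wish. With $\bar W=\max|W_{il}|$ and $\varsigma>0$, consider
\begin{align*}
\varsigma\rho_0'&=\rho_0(1-\rho_0), & \varsigma u'&=u\Big(J+1-u-\sum_lz_l\Big),\\
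\varsigma z_l'&=\rho_0-z_l-z_l\,\zeta_l\cdot v, & v_i'&=v_i\Big(\bar W(J+1)-\bar Wu-\sum_l(\bar W-W_{il})z_l\Big).
\end{align*}
This is a star network in the variables $(\rho_0,z,u,v)$. For fixed $v$, the fast variables have the positive equilibrium
\[
\rho_0=1,\qquad z_l=(1+\zeta_l\cdot v)^{-1},\qquad u=J+1-\sum_lz_l .
\]
There the fast Jacobian is triangular with diagonal entries at most $-1$, and $v'=\tilde Y(v)$.

By Fenichel's theorem \cite{Fen2}, for small $\varsigma$ there is a locally invariant graph over a neighborhood of $\Sigma$, close to these equilibria. It attracts at a rate of order $1/\varsigma$, and its reduced field tends to $\tilde Y$ in $C^1$ as $\varsigma\to0$. This field is $C^1$-close to $Y$, so it has a normally hyperbolic attracting manifold that is $C^1$-close to $\Sigma$. The lift of that manifold to the graph is the required $\mathcal M$.
\end{proof}

\subsection{Reservoirs of infection}

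Put $\B e=\beta_0A\bar{\B N}$ and $\B l=\beta_0A\B a$. Both vectors are positive, and $\B a\cdot\B e=1$. The depletion of susceptibles is described by
\[
\Lambda=L+\delta-\bar Q,\qquad Ku=\B l\cdot\Lambda^{-1}(u\B e)=\int_0^\infty(\B l\cdot e^{t\bar Q}\B e)\,e^{-t(L+\delta)}u\,dt .
\]
The operator $K$ is compact on $L^2(\Omega)$. The scalar factor in the integral lies between two positive constants, so the kernel of $K$ is comparable to the Green function of $L+\delta$. In $\Omega\times\Omega$ it is therefore locally bounded off the diagonal and, since $n\ge2$, it tends to $+\infty$ at the diagonal.

Let $\mathcal D$ be the set of smooth functions on $\Omega$ that are constant near $\partial\Omega$. A \emph{configuration} consists of a positive $h\in\mathcal D$ and nonnegative $\psi_0,\dots,\psi_m\in\mathcal D$ such that the sets $D_j=\{\psi_j>0\}$ are nonempty and connected, have disjoint closures, and satisfy $\overline D_j\subset\Omega$ for $j\ge1$. We associate with it
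\[
M_j=\int_\Omega\psi_j^2\,dx,\qquad G_{jl}=\frac1{M_j}\int_\Omega\psi_j^2\,K\psi_l\,dx,\qquad \langle\rho,\tilde\rho\rangle_M=\sum_jM_j\rho_j\tilde\rho_j .
\]
Let $\varphi_\rho$ minimize $\int h^2|\nabla\varphi|^2$ among $\varphi\in H^1(\Omega)$ with $\varphi=\rho_j$ on $D_j$ for all $j$. We define the matrix $C$ by
\[
\langle C\rho,\tilde\rho\rangle_M=-d\int_\Omega h^2\,\nabla\varphi_\rho\cdot\nabla\varphi_{\tilde\rho}\,dx .
\]

\begin{lem}\label{lem:design}
The matrices $(C,G)$ of any star network are limits of matrices of configurations.
\end{lem}

\begin{proof}
We may assume that all $c_j>0$.

\emph{Step 1.} Fix distinct points $x_0,\dots,x_m\in\Omega$. Let $p_j$ be a probability density supported near $x_j$, with $\sqrt{p_j}$ smooth, and put $T_{ji}=\int p_jKp_i$. As the supports shrink, $T_{ii}\to\infty$ while $T_{ji}$ stays bounded for $j\ne i$. Hence the nonnegative functions $u_l=\sum_iG_{il}\,p_i/T_{ii}$ satisfy $\int p_jKu_l\to G_{jl}$. Fix supports for which the error is small.

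\emph{Step 2.} Take $2m+2$ disjoint closed balls in the open unit cube. Let $f_0,\dots,f_m,g_0,\dots,g_m$ be smooth nonnegative functions, each supported in its own ball, and extend them periodically. Write $\langle\cdot\rangle$ for the mean over the cube. Fix $g_j$ with $\langle g_j\rangle=1$. Given a large number $M$, concentrate $f_j$ so that
\[
\langle f_j\rangle\le1/M,\qquad \langle f_0^2\rangle=M^2,\qquad \langle f_j^2\rangle=M\quad(j\ge1).
\]
Set $\tilde\psi_j(x)=\sqrt{p_j(x)}\,f_j(x/s)+u_j(x)\,g_j(x/s)$. As $s\to0$, weakly in $L^2(\Omega)$,
\[
\tilde\psi_j\rightharpoonup\langle f_j\rangle\sqrt{p_j}+u_j,\qquad \tilde\psi_j^2\rightharpoonup\langle f_j^2\rangle\,p_j+\langle g_j^2\rangle\,u_j^2 .
\]
Choose $M$ large and then $s$ small. Since $K$ is compact, $\int\tilde\psi_j^2K\tilde\psi_l\big/\int\tilde\psi_j^2$ is then close to $\int p_jKu_l$. Also $\int\tilde\psi_j^2\big/\int\tilde\psi_0^2$ is small for $j\ge1$.

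\emph{Step 3.} The functions $\tilde\psi_j$ are supported in finitely many disjoint closed balls in $\Omega$, each belonging to one index $j$. Choose open balls $B_1,\dots,B_m$ whose concentric doubles $2B_j$ have disjoint closures in $\Omega$. There is a compactly supported diffeomorphism $\Theta$ of $\Omega$ that sends the balls of index $j\ge1$ into $B_j$, and those of index $0$ outside $\bigcup\overline{2B_j}$. Indeed, one first shrinks each ball toward its center and then moves the centers. The latter is possible because, for $n\ge2$, such diffeomorphisms act transitively on finite ordered sets of distinct points.

Put $D_j=\Theta^{-1}(B_j)$ and $O_j=\Theta^{-1}(2B_j)$ for $j\ge1$, and $D_0=\Omega\setminus\bigcup\overline O_j$. All these sets are connected. We obtain $\psi_j$ by adding to $\tilde\psi_j$ a very small nonnegative function in $\mathcal D$ that is positive exactly on $D_j$. This preserves the estimates of step 2.

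Finally, take $h$ equal to a constant $h_j$ on each $O_j$. Each shell $O_j\setminus\overline D_j$ borders only $D_j$ and $D_0$, so
\[
-\langle C\rho,\rho\rangle_M=\sum_{j\ge1}d\,h_j^2\operatorname{Cap}(\overline D_j,O_j)\,(\rho_j-\rho_0)^2,
\]
and these capacities are positive and finite. Choose $h_j$ so that the $j$th coefficient equals $c_jM_j$. Then $(C\rho)_j=c_j(\rho_0-\rho_j)$ for $j\ge1$, and $(C\rho)_0=\sum_jc_j(M_j/M_0)(\rho_j-\rho_0)$ has small coefficients.
\end{proof}

By lemmas \ref{lem:net} and \ref{lem:design} and openness, we can fix a configuration and numbers $r_j$ for which \eqref{net} carries $Z$. Fix also $r\in\mathcal D$ with $r=r_j$ on $D_j$. For $0<\eps<1$ define
\[
\Psi=\sum_j\psi_j+\sqrt\eps\,h,\qquad V_\eps=\frac{L\Psi}{\Psi}\in\mathcal D,\qquad P_\eps(\tau)\varphi=\Psi^{-1}e^{(\tau/\eps)(V_\eps-L)}(\Psi\varphi).
\]
This is the usual ground state transform. Thus $P_\eps$ is a symmetric Markov semigroup on $L^2_\eps:=L^2(\Psi^2dx)$, with Dirichlet form
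\[
\mathcal E_\eps(\varphi)=d\int_\Omega\Big(h+\eps^{-1/2}\sum_j\psi_j\Big)^2|\nabla\varphi|^2dx .
\]
In particular it is a contraction on $C(\oO)$. As in other high-contrast diffusion problems \cite{CP}, it becomes finite-dimensional in the limit.

\begin{lem}\label{lem:wells}
Along some sequence $\eps\to0$ there are uniformly bounded linear maps $\iota^0:\R^{m+1}\to C(\oO)$ and $\pi^0:C(\oO)\to\R^{m+1}$, depending on $\eps$, with $\pi^0\iota^0=\mathrm{id}$, such that:
\begin{itemize}
\item[(i)] $P_\eps(\tau)-\iota^0e^{\tau C}\pi^0\to0$ in operator norm on $C(\oO)$, locally uniformly in $\tau>0$;
\item[(ii)] for each $\rho$, the $j$th entry of $\pi^0\big[(\iota^0\rho)\,(r-K(\Psi\iota^0\rho))\big]$ tends to $\rho_j(r_j-(G\rho)_j)$;
\item[(iii)] for each $\rho$, $\liminf\min_{\oO}\iota^0\rho\ge\min_j\rho_j$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\min h>0$ and $\Psi\ge\psi_0$, Poincar\'e's inequality gives
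\begin{equation}\label{coer}
\|\varphi\|_{H^1(\Omega)}^2\le c\,\big(\mathcal E_\eps(\varphi)+\|\varphi\|_{L^2_\eps}^2\big)
\end{equation}
with $c$ independent of $\eps$. As $\Psi$ is uniformly bounded, the right side also controls $\|\varphi\|^2_{L^p(\Psi^2dx)}$ for some $p>2$. For a symmetric Markov semigroup, such a Sobolev inequality implies \cite[\S2.4]{Davies}
\begin{equation}\label{ultra}
\|P_\eps(\tau)\varphi\|_\infty\le c_\tau\|\varphi\|_{L^2_\eps},\qquad\tau>0,
\end{equation}
with $c_\tau$ nonincreasing in $\tau$ and independent of $\eps$.

Let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $\mathcal E_\eps$, with eigenfunctions $\varphi_i$ orthonormal in $L^2_\eps$. The energy $\mathcal E_\eps(\varphi_\rho)$ does not depend on $\eps$, and $\|\varphi_\rho\|^2_{L^2_\eps}\ge\langle\rho,\rho\rangle_M$. By the min-max principle, $\lambda_0,\dots,\lambda_m$ are bounded.

Whenever $\lambda_i$ is bounded, \eqref{coer} gives a subsequence along which $\lambda_i$ converges and $\varphi_i$ converges weakly in $H^1$ and strongly in $L^2$. The bound on $\mathcal E_\eps(\varphi_i)$ forces the limit to equal a constant $\rho^i_j$ on each connected set $D_j$. Thus
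\begin{equation}\label{eigconv}
\Psi\varphi_i\to\sum_j\rho_j^i\psi_j\quad\text{in }L^2(\Omega),
\end{equation}
and the vectors $\rho^i$ are orthonormal for $\langle\cdot,\cdot\rangle_M$. There can be at most $m+1$ such vectors, so $\lambda_{m+1}\to\infty$.

For $i\le m$, test the equation for $\varphi_i$ against $\varphi_\rho$, whose gradient vanishes on every $D_j$:
\[
d\int_\Omega h^2\nabla\varphi_i\cdot\nabla\varphi_\rho\,dx=\lambda_i\int_\Omega\Psi^2\varphi_i\varphi_\rho\,dx .
\]
The function $\lim\varphi_i-\varphi_{\rho^i}$ vanishes on every $D_j$. Passing to the limit and using the Euler--Lagrange equation for $\varphi_\rho$, we obtain $C\rho^i=-(\lim\lambda_i)\rho^i$. Define
\[
\iota^0\rho=\sum_{i=0}^m\langle\rho,\rho^i\rangle_M\,\varphi_i,\qquad \pi^0\varphi=\sum_{i=0}^m\langle\varphi,\varphi_i\rangle_{L^2_\eps}\,\rho^i .
\]
By \eqref{ultra}, $\varphi_0,\dots,\varphi_m$ are uniformly bounded, and the other modes contribute $O(c_{\tau/2}\,e^{-\tau\lambda_{m+1}/2})$ to $P_\eps(\tau)$. This proves (i).

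For (ii), put $u=\Psi\iota^0\rho$. It is uniformly bounded, and by \eqref{eigconv} it tends to $\sum_j\rho_j\psi_j$ in $L^2$. Hence
\[
\int_\Omega\Psi\varphi_i\,u\,(r-Ku)\,dx\to\sum_jM_j\,\rho_j^i\,\rho_j\big(r_j-(G\rho)_j\big).
\]
Multiplying by $\rho^i$ and summing over $i$ gives (ii).

For (iii), take a continuous $\varphi\ge\min_j\rho_j$ that equals $\rho_j$ on $D_j$. Then $\pi^0\varphi\to\rho$, so
\[
\min_j\rho_j\le P_\eps(\tau)\varphi=\iota^0\rho+O(\tau)+o(1).
\]
Let $\eps\to0$ and then $\tau\to0$.
\end{proof}

\subsection{Reduction of the full system}

We use the invariant manifold theorem in the following form \cite[\S6.1]{Henry}. Consider
\[
\rho'=F^1(\rho,v),\qquad v'=\mathcal Av+F^2(\rho,v),\qquad \rho\in\R^{m+1},
\]
where $\mathcal A$ generates an analytic semigroup with $\|e^{\tau\mathcal A}\|\le Me^{-\omega\tau}$, and $F^1,F^2$ are bounded by $M$ in $C^2$ on $\{\|v\|\le1\}$. If $\omega$ is large in terms of $M$, there is an invariant $C^1$ graph $v=\sigma(\rho)$, and $\|\sigma\|_{C^1}\to0$ as $\omega\to\infty$. Every solution starting near the graph is tracked exponentially by a solution on it, with an error proportional to its initial distance from the graph.

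\begin{lem}\label{lem:red}
Consider equations $z'=\mathcal A_kz+F_k(z)$ in Banach spaces $X_k$. Assume that $\mathcal A_k$ generates an analytic semigroup $T_k$, and that the $F_k$ are polynomials of degree at most two with uniformly bounded coefficients. Let $\iota_k:\R^{m+1}\to X_k$ and $\pi_k:X_k\to\R^{m+1}$ be uniformly bounded linear maps with $\pi_k\iota_k=\mathrm{id}$. Suppose that
\begin{itemize}
\item[(a)] $\sup_k\sup_{0\le\tau\le1}\|T_k(\tau)\|<\infty$;
\item[(b)] $\|T_k(\tau)-\iota_ke^{\tau C}\pi_k\|\to0$ for each $\tau\in(0,1]$;
\item[(c)] $\pi_kF_k(\iota_k\rho)\to F(\rho)$ for each $\rho$.
\end{itemize}
Let $B\subset\R^{m+1}$ be an open ball. For large $k$ there are embeddings $E_k:B\to X_k$ with $\|E_k-\iota_k\|_{C^1}\to0$, and vector fields $Y_k\to C+F$ in $C^1(B)$, such that $E_k$ maps solutions of $\rho'=Y_k(\rho)$ to solutions. It also maps exponentially attracting compact invariant sets in $B$ to exponentially attracting sets in $X_k$.
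\end{lem}

\begin{proof}
The nonzero spectrum of $\iota_ke^C\pi_k$ is that of $e^C$. Its resolvent is uniformly bounded on a fixed contour that encloses this spectrum and excludes $0$. By (b), the corresponding spectral projection $\mathcal P_k$ of $T_k(1)$ satisfies $\|\mathcal P_k-\iota_k\pi_k\|\to0$. It has rank $m+1$ and commutes with $T_k(\tau)$.

Replace $\iota_k$ by $\mathcal P_k\iota_k$ and $\pi_k$ by $(\pi_k\mathcal P_k\iota_k)^{-1}\pi_k\mathcal P_k$. These changes are $o(1)$, and afterwards $\mathcal P_k=\iota_k\pi_k$ and $T_k(\tau)\iota_k=\iota_ke^{\tau C_k}$ for some matrices $C_k$. By (a), (b) and dominated convergence, we can pass to the limit in $C_k\int_0^se^{\tau C_k}d\tau=e^{sC_k}-1$ for a small fixed $s$. This gives $C_k\to C$.

By (b) there are $\tau_k\to0$ with $\|T_k(\tau_k)(1-\mathcal P_k)\|\le e^{-1}$. With (a), this gives
\[
\|T_k(\tau)(1-\mathcal P_k)\|\le Me^{-\tau/\tau_k},\qquad \tau\ge0,
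\]
with $M$ independent of $k$. Write $z=\iota_k\rho+v$ with $v\in\ker\mathcal P_k$, and cut off the terms $C_k\rho$ and $F_k$ for $\rho$ outside a larger ball. The invariant manifold theorem applies with $\omega=1/\tau_k$. Take $E_k=\iota_k+\sigma_k$ and $Y_k=C_k+\pi_kF_k\circ E_k$. Pointwise convergence in (c) is convergence of coefficients, so $Y_k\to C+F$ in $C^1(B)$. The last assertion follows from exponential tracking.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:arbitrary}]
\emph{Step 1: the birth rate.} Let $\mathcal B$ be the Jacobian of $\B N\mapsto(Q-\delta)\B N$ at $\bar{\B N}$, and put $\vartheta=q+(1-\xi)b_0/\bar N^*>0$. Let $n_T$ denote the sum of the entries of a vector $\B n_0$, and $n^*$ its second entry. In these coordinates, the equation $(L-\mathcal B)\B n_0=b_1\B\xi$ reads
\[
(L+\delta)n_T=b_1,\qquad (L+\vartheta)n^*=(1-\xi)b_1+q\,n_T .
\]
In particular, $\mathcal B$ has the eigenvalues $-\delta$ and $-\vartheta$. Eliminating $b_1$ gives $\B l\cdot\B n_0=\beta_0\,\varrho(L)n_T$, where
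\[
\varrho(\lambda)=a^2+(1-a^2)\frac{(1-\xi)(\lambda+\delta)+q}{\lambda+\vartheta}.
\]
The reciprocal of $\varrho$ has the form $c_1+c_2/(\lambda+c_3)$ with $c_3>0$. So $\varrho(L)$ is invertible on the domain of $L$ in $C(\oO)$, which contains $\mathcal D$. For each $\eps$ we can therefore choose $b_1\in C(\oO)$ such that
\begin{equation}\label{choice}
\B a\cdot(\bar Q-\delta)\B e+\B l\cdot\B n_0=V_\eps+\eps r .
\end{equation}
We set $b=b_0+b_1/\gamma$.

\emph{Step 2: rescaling.} Introduce $\tau=\eps t$ and the unknown $z=(\B i,\B r,\B n)$ by
\[
\B I=\frac{\eps}{\gamma^2}\,\B i,\qquad \B R=\frac\eps\gamma\,\B r,\qquad \B N=\bar{\B N}+\frac{\B n_0+\eps\B n}{\gamma},\qquad \B S=\B N-\B I-\B R .
\]
Let $\Pi=\B e\B a^\top$, which is a projection, and let $B_\eps(x)=\bar Q-\delta+\beta_0A\B n_0\B a^\top-\eps r$. By \eqref{choice}, $\Pi B_\eps\Pi=V_\eps\Pi$. System \eqref{sys} becomes
\begin{equation}\label{resc}
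\begin{aligned}
\partial_\tau\B i&=\eps^{-1}\big[-L-\gamma(1-\Pi)+B_\eps\big]\B i+r\B i+\beta_0(\B a\cdot\B i)A(\B n-\B r)+O_\eps(1/\gamma),\\
\partial_\tau\B r&=\eps^{-1}\big[-\Lambda\B r+\B i\big]+O_\eps(1/\gamma),\\
\partial_\tau\B n&=\eps^{-1}\big[-L+\mathcal B\big]\B n+O_\eps(1/\gamma).
\end{aligned}
\end{equation}
Each remainder is a polynomial in $z$ of degree at most two, whose coefficients are $O(1/\gamma)$ in $C(\oO)$ for fixed $\eps$.

\emph{Step 3: the hypotheses of lemma \ref{lem:red}.} Let $\eps=\eps_k$ be the sequence of lemma \ref{lem:wells}. Choose $\gamma_k^0\ge\|V_\eps\|_\infty+1$ so large that, for $\gamma\ge\gamma_k^0$, each $O_\eps(1/\gamma)$ term in this proof is at most $\eps$ in the norms used below. Take any $\gamma=\gamma_k\ge\gamma_k^0$. Let $X_k$ be $C(\oO)^6$ with the norm
\[
\|z\|=\|\B i/\Psi\|_\infty+\|\B r\|_\infty+\|\B n\|_\infty .
\]
Let $\mathcal A_k$ consist of the terms of \eqref{resc} with the factor $\eps^{-1}$, and let $F_k$ be the rest. The coefficients of $F_k$ are uniformly bounded in this norm. Define
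\[
\iota_k\rho=\big(u\B e,\ \Lambda^{-1}(u\B e),\ 0\big)\quad\text{with }u=\Psi\iota^0\rho,\qquad\qquad \pi_kz=\pi^0(\B a\cdot\B i/\Psi).
\]
By lemma \ref{lem:wells}(ii), condition (c) holds, and $C+F$ is the field \eqref{net}.

For (a) and (b), consider a solution of $z'=\mathcal A_kz$ with $\|z(0)\|\le1$, for $0\le\tau\le1$. We have
\[
e^{-t(L+\gamma(1-\Pi))}=e^{-tL}\big(\Pi+e^{-\gamma t}(1-\Pi)\big).
\]
Duhamel's formula and Gronwall's inequality therefore bound $\B i$ independently of $\gamma$. A second use of Duhamel's formula gives
\[
(1-\Pi)\B i(\tau)=e^{-(\tau/\eps)(L+\gamma)}(1-\Pi)\B i(0)+O_\eps(1/\gamma).
\]
The component $\Pi\B i$ solves $\eps\partial_\tau\Pi\B i=(V_\eps-L)\Pi\B i+\Pi B_\eps(1-\Pi)\B i$. The norm of the last term has time integral $O_\eps(1/\gamma)$. Hence
\[
\B i(\tau)=\Psi\,P_\eps(\tau)\big(\B a\cdot\B i(0)/\Psi\big)\,\B e+e^{-(\tau/\eps)(L+\gamma)}(1-\Pi)\B i(0)+O_\eps(1/\gamma).
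\]
Since $e^{-tL}\Psi\le e^{t\|V_\eps\|_\infty}\Psi$, the second term is $O(e^{-\tau/\eps})$ in the weighted norm, uniformly in $k$. With lemma \ref{lem:wells}(i), this proves (a) and (b) for $\B i$, with convergence locally uniform in $\tau\in(0,1]$. They follow for $\B r$ by dominated convergence in
\[
\B r(\tau)=e^{-(\tau/\eps)\Lambda}\B r(0)+\int_0^{\tau/\eps}e^{-s\Lambda}\,\B i(\tau-\eps s)\,ds,
\]
because $\|e^{-s\Lambda}\|=O(e^{-\delta s})$ and $\Psi$ is uniformly bounded. They hold for $\B n$ because $\mathcal B$ is a stable matrix.

\emph{Step 4: conclusion.} Apply lemma \ref{lem:red} on a ball containing the invariant manifold of \eqref{net}. For large $k$, the field $Y_k$ carries $Z$ on a nearby manifold $\mathcal M_k$. Let $E$ be the map $E_k\circ(\varpi|_{\mathcal M_k})^{-1}$, written in the original variables. This gives (ii) and (iii). Also $b-b_0=O_\eps(1/\gamma)$, so $b$ is positive and within $\eta$ of $b_0$.

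The manifolds $\mathcal M_k$ lie in one compact subset of the open positive orthant. By lemma \ref{lem:wells}(iii) and the uniform bound on $\iota^0$, we have $\iota^0\rho\ge c>0$ there for large $k$. So $\B i/\Psi=(\iota^0\rho)\B e+o(1)$ is positive. Next, $\B r=\Lambda^{-1}(u\B e)+o(1)$ is positive, because the heat kernel is strictly positive and $\int u\ge c\int\psi_0$. Finally $\B S=\bar{\B N}+O_\eps(1/\gamma)$ is positive. This gives (i).

We have proved the conclusion for $\gamma=\gamma_k$ and all large $k$, whatever the choice of $\gamma_k\ge\gamma_k^0$. If it failed for an unbounded set of $\gamma$, we could choose every $\gamma_k$ in that set, a contradiction.
\end{proof}

\section{Consequences and Discussion}\label{sec:discussion}

We first return to the policy-maker of \cite{BPW}, whose cost over the horizon $T$ is
\[
\mathcal J_T=\int_0^T\!\!\int_\Omega\Big[\lambda_1(I+I^*)+\lambda_2N^*+\frac\zeta2(\alpha^2+\mu^2+\nu^2)\Big]dx\,dt .
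\]

\begin{cor}
Let $b$ and the initial data be as in theorem \ref{thm:global}. Let the controls be arbitrary bounded functions of $(x,t)$, with $0\le\alpha\le1$, $0\le\mu\le\overline\mu$ and $\nu\ge0$, up to some finite time. Suppose they are constant afterwards, with $0<\alpha<1$. Then
\[
\lim_{T\to\infty}\frac{\mathcal J_T}{T|\Omega|}=\lambda_1\hat I_T+\lambda_2\bar N^*+\frac\zeta2(\alpha^2+\mu^2+\nu^2),
\]
where the right side is evaluated at the final controls, and $\hat I_T=0$ if $\cR_0\le1$.
\end{cor}

\begin{proof}
The integrals of $N^*$ and $I+I^*$ decay at most exponentially, so they are positive when the controls become constant. Apply theorem \ref{thm:global} from that time.
\end{proof}

In a uniform population, then, a temporary campaign has no lasting effect, and the constant policies covered by the corollary can be ranked by an explicit formula. In the setting of theorem \ref{thm:arbitrary}, one policy can support many stable outcomes, or recurrent waves with no seasonal forcing and no behavioral response to the disease.

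\begin{remark}[\bf Contagious compliance]
The conclusion of \cite{BPW} asks whether the two populations segregate when compliance is contagious too. To model this, replace $\nu$ in $Q$ by $\nu+\kappa'N$ with $\kappa'\ge0$. In the equation for $N^*$, this replaces $\kappa$ by $\kappa-\kappa'$. Assume that $b$ is constant and that both behaviors are present initially. The proof of lemma \ref{lem:beh} applies to $N^*$ if $\kappa\ge\kappa'$, and to $N$ otherwise. The rest of section \ref{sec:global} is unchanged, with $\nu+\kappa'\bar N$ in place of $\nu$. So with uniform births, constant controls and equal diffusivities, there is no lasting segregation.
\end{remark}

\begin{remark}[\bf The classical model]
Section \ref{sec:arbitrary} also applies to a single class. The vectors become scalars, with $A=\Pi=\varrho=1$, $Q=0$, $\mathcal B=-\delta$ and $\beta_0=\delta/b_0$. Thus theorem \ref{thm:arbitrary} holds for the classical diffusive SIR model. For $\delta=1$, adding the same positive constant to $S$ and $b$ turns its first two equations into the model of \cite{LPW}. So for $n\ge2$ the conjecture of \cite[Remark 2.1]{LPW} on endemic equilibria fails, even with equal diffusivities and with recruitment as the only nonconstant coefficient.
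\end{remark}

One might suspect that theorem \ref{thm:global} holds simply because behavior does not respond to the disease. Our last result shows that the number of classes matters too. Instabilities caused by age structure are known from \cite{Thieme}.

\begin{proposition}\label{prop:three}
Consider the spatially homogeneous equations for $\B S,\B I$ in \eqref{sys} with three classes, contact levels $\B a=(1,9,6)$, $A=\operatorname{diag}(\B a)$, and a constant symmetric switching matrix $Q$. For suitable positive rates, $\cR_0>1$ and the unique endemic equilibrium has a pair of nonreal eigenvalues with positive real part.
\end{proposition}

\begin{proof}
Let $Q$ have eigenvectors $\B 1=(1,1,1)$, $(1,1,-2)$ and $(1,-1,0)$, with eigenvalues $0$, $-1$ and $-M$. Its off-diagonal entries are $1/3$, $1/3$ and $M/2-1/6$, which are positive for $M\ge1$. Take $\delta=1/\gamma$, $b\B\xi=\delta\B 1$ and $\beta=\gamma/59$. Since $|\B a|^2=118$, we have $\cR_0\to2$ as $\gamma\to\infty$.

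As in lemma \ref{lem:EE}, there is a unique endemic equilibrium. For fixed $\theta\ge0$,
\[
\delta(\delta+\delta\theta A-Q)^{-1}\B 1\to\frac{\B 1}{1+16\theta/3}\qquad\text{as }\gamma\to\infty.
\]
By monotonicity in $\theta$, it follows that $\gamma\phi\to3/16$ and $\hat{\B S}\to\B 1/2$.

A number $z$ with $\operatorname{Re}z>0$ is an eigenvalue of the linearization exactly when it is a zero of
\[
\Phi(z)=1-\beta\,\B a\cdot(z+\Gamma-Q)^{-1}A\big[\hat{\B S}-\phi(z+\delta+\phi A-Q)^{-1}A\hat{\B S}\big].
\]
Substitute $1=\beta\B a\cdot(\Gamma-Q)^{-1}A\hat{\B S}$ and use the resolvent identity. Locally uniformly in $\operatorname{Re}z>0$,
\[
\gamma\Phi(z)\to z+\frac3{1888}\,A\B a\cdot(z-Q)^{-1}\B a=z+\frac1z-\frac{5}{944(z+1)}+\frac{30}{59(z+M)} .
\]
Without the last term, the zeros of the limit are those of $z^3+z^2+(1-\frac5{944})z+1$. By the Routh--Hurwitz criterion this cubic has two roots with positive real part. They are not real, since its coefficients are positive. By Hurwitz's theorem they persist when we take $M$ large and then $\gamma$ large.
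\end{proof}

\section{Conclusion \& Future Work}\label{sec:conclusion}

We have studied the noncompliance model with constant controls, partially effective NPIs and equal diffusivities. With a uniform birth rate, $\cR_0$ determines the fate of every solution that starts with infection and noncompliance. This conclusion does not extend to three behavioral classes. For short infections near threshold, in dimension at least two and with both behaviors present, a nearly uniform birth rate can replace it by essentially any local dynamics.

Several questions remain. Our Lyapunov function couples the two classes, and we used equal diffusivities to pass from the reaction terms to the PDE. We do not know whether theorem \ref{thm:global} holds when compliant and noncompliant individuals diffuse at different rates, or when a latent stage is added. Theorem \ref{thm:arbitrary} uses finely structured birth rates and low prevalence, and it gives no practical bound on $\gamma$. It would be valuable to identify birth rates, such as the Gaussian profile simulated in \cite{BPW}, for which convergence can be proved. Finally, we have not solved the long-run optimal control problem. Theorem \ref{thm:global} supplies the constant-policy benchmark against which time-dependent policies can be measured.

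\end{document}
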